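\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CT}{C_{\mathrm T}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Depth Decides Whether Width Improves Entropy Decay\\ in Bayesian Neural Networks}
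\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poincar\'e constant of a wide Bayesian neural network posterior is known to approach the prior variance $\sigma^2$. We determine the depths at which polynomial width does the same for the logarithmic Sobolev constant, which governs entropy decay along Langevin dynamics. For $\tanh$ networks, it does so up to three layers for arbitrary bounded inputs, and up to four layers for well-conditioned inputs. Both thresholds are sharp. From six layers on, the effect of width is reversed: at width $m$, for \emph{every} well-conditioned dataset of $n\ge66$ points with arbitrary binary labels, the constant is at least $c(me^n)^c$. In contrast, Talagrand's transport inequality holds for the full posterior at every fixed depth, with constant tending to $\sigma^2$ when $m\gg n^3$. Finally, the logarithmic Sobolev constant is finite for each fixed network built from the usual nonperiodic components, and it can be infinite at every width for the sine activation.
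\end{abstract}

\section{Introduction}

Guarantees for Langevin sampling in relative entropy usually assume a logarithmic Sobolev inequality (LSI) for the target \cite{VW}. Overparameterization is a natural source of such an inequality for neural network posteriors. Tiwary, Jhajharia and Banerjee \cite{TJB} proved that, as the width $m$ grows, the Poincar\'e constant of a deep posterior tends to the prior variance $\sigma^2$. They obtained the same limit for the LSI constant with two layers. At greater depth their LSI holds only after conditioning on a spectral domain. Does the full posterior of a deep network satisfy an LSI, and does width bring its constant to $\sigma^2$?

The omitted region has mass exponentially small in $m$, which suggests that the conditioning is a technical convenience. We show that this is so only at small depth. Let $L$ be the number of weight layers and $n$ the number of observations. For $\tanh$ networks of polynomial width, the global LSI constant tends to $\sigma^2$ when $L=3$, and also when $L=4$ if the input Gram matrix is bounded below (Theorem~\ref{thm:lsi}).

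Our main result is that one more layer destroys each conclusion (Theorem~\ref{thm:lower}). With four layers, no width gives a bound that is uniform over unit-norm inputs. With five, the constant is exponential in $n$ at polynomial widths, for every well-conditioned dataset and every labeling. With six, it also grows like a power of the width. In particular, for any fixed set of at least $66$ linearly independent inputs, the Poincar\'e constant tends to $\sigma^2$ while the LSI constant tends to infinity.

We then identify what survives. Talagrand's transport inequality lies between the LSI and the Poincar\'e inequality (PI). It holds for the full posterior at every depth, with constant tending to $\sigma^2$ once $m\gg n^3$ (Theorem~\ref{thm:transport}). An LSI with some finite constant holds for every standard architecture, although it can fail for the sine activation, which \cite{TJB} allows (Theorem~\ref{thm:finite}). Table~\ref{tab:main} collects the bounds.

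\begin{table}[ht]
\centering\small
\caption{Constants of the full $\tanh$ posterior. Limits hold at widths polynomial in $n$. The lower bounds in the third column hold for every such dataset with $n\ge66$ and binary labels.}
\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Depth & LSI, worst bounded inputs & LSI, well-conditioned inputs & Transport and PI\\
\midrule
$L=2$ \cite{TJB} & $\to\sigma^2$ & $\to\sigma^2$ & $\to\sigma^2$\\
$L=3$ & $\to\sigma^2$ & $\to\sigma^2$ & $\to\sigma^2$\\
$L=4$ & unbounded & $\to\sigma^2$ & $\to\sigma^2$\\
$L=5$ & unbounded & $\ge e^{cn}m^{-K}$ & $\to\sigma^2$\\
$L\ge6$ & unbounded & $\ge c(me^n)^c$ & $\to\sigma^2$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related Work}
The closest work is \cite{TJB}, whose local LSI is an input to Theorems~\ref{thm:transport} and~\ref{thm:lsi}. Wide posteriors become Gaussian after a reparameterization \cite{Hron}. With one hidden layer, there are log-concave couplings \cite{MB}, LSIs uniform in the number of mean-field particles \cite{CNZ,Wang}, and PIs at any size when the output weights are frozen \cite{KJM}. The general LSI of \cite{RRT} needs a Lipschitz gradient and dissipativity, which deep losses need not have. Tsipory et al.\ \cite{Tsi} bound the loss of Langevin training in deep networks without an LSI.

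Otto and Villani \cite{OV} showed that an LSI implies the transport inequality, and Cattiaux and Guillin \cite{CG} disproved the converse with an oscillating potential on the line. Deep posteriors separate the two inequalities in a model in common use. Our transport proof uses the idea of Gozlan, Roberto and Samson \cite{GRS} that an LSI is needed only for semiconvex functions. It combines this with the Hamilton--Jacobi argument of \cite{BGeL} and the regularization of \cite{LL}.

Our lower bounds look for states with high energy and small force, in the spirit of the link between LSIs and Polyak--\L ojasiewicz inequalities \cite{CS}. They use exponentially ill-conditioned sign matrices, whose existence is classical \cite{AV}. The finiteness theorem uses o-minimal geometry, a standard tool in optimization \cite{Kur,DDKL}. Its selection lemma was suggested by finiteness principles for Lipschitz selection \cite{FS}, and it takes the place of a Lyapunov condition \cite{CGW}.

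\section{Setup and Preliminaries}
\subsection{Model and posterior}

We use the model of \cite{TJB} with a centered prior. The data are $n$ inputs $x_i\in\R^d$, each labeled by one of $C$ classes. The parameter $\theta$ consists of $W_1\in\R^{m\times d}$, the matrices $W_2,\dots,W_{L-1}\in\R^{m\times m}$, and the head $A=W_L\in\R^{(C-1)\times m}$. The network is
\[
H_1(x)=\phi(W_1x),\qquad H_\ell(x)=\phi\bigl(W_\ell H_{\ell-1}(x)/\sqrt m\bigr),\qquad f_\theta(x)=AH_{L-1}(x)/\sqrt m .
\]
Its output gives the centered logits in an orthonormal basis. Let $V_i(\theta)$ be the cross-entropy of observation $i$, and set
\[
V=\sum_{i=1}^nV_i,\qquad \gamma=\mathcal N(0,\sigma^2I),\qquad \pi=Z^{-1}e^{-V}\gamma .
\]
When $C=2$ we use labels $y_i=\pm1$, so that $V_i=\log(1+e^{-\sqrt2y_if_\theta(x_i)})$.

\subsection{Functional inequalities}

Write $\cE(g)=\int\norm{\nabla g}^2d\pi$. The constants $\CP(\pi)$, $\CT(\pi)$ and $\CLS(\pi)$ are the smallest for which
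\[
\operatorname{Var}_\pi(g)\le\CP\,\cE(g),\qquad
\mathcal W_2^2(\nu,\pi)\le2\CT\KL(\nu\|\pi),\qquad
\Ent_\pi(g^2)\le2\CLS\,\cE(g)
\]
for all $g$ and $\nu$. Here $\mathcal W_2$ is the quadratic Wasserstein distance. By approximation, one may test either compactly supported smooth functions or all locally Lipschitz functions in $L^2(\pi)$ of finite energy. With $I(\nu\|\pi)=\E_\nu\norm{\nabla\log(d\nu/d\pi)}^2$, the LSI reads $\KL\le\frac12\CLS I$. It is equivalent to contraction of $\KL$ by the factor $e^{-2t/\CLS}$ along Langevin dynamics.

One has $\CP\le\CT\le\CLS$, and all three equal $\sigma^2$ for $\gamma$. The transport inequality is equivalent to dimension-free Gaussian concentration \cite{Goz}. We use \cite{BGL} for standard facts on these inequalities.

\subsection{Assumptions}

\begin{assumption}[Activation and inputs]\label{a:basic}
$\phi\in C^2(\R)$, $|\phi|\le1$, $|\phi'|\le1$, $|\phi''|\le c_\phi$, and $\norm{x_i}\le\bar x$.
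\end{assumption}
\begin{assumption}[Saturation]\label{a:sat}
$\sup_te^{|t|}|\phi'(t)|<\infty$.
\end{assumption}
\begin{assumption}[Well-conditioned inputs]\label{a:gram}
The Gram matrix $(x_i\cdot x_j)$ is at least $\lambda_0I$, with $\lambda_0>0$.
\end{assumption}

Assumption~\ref{a:basic} is in force throughout, except in Theorem~\ref{thm:finite}(a). The other two are invoked explicitly. Tanh and the logistic sigmoid saturate. Independent uniform unit vectors with $d\ge2n$ are well conditioned with high probability. The constants $c,K>0$ may change from line to line. They depend only on $L,C,\sigma,\phi,\bar x$ and, when it is assumed, $\lambda_0$.

Put $\tau_\ell=\norm{W_\ell}_\op/\sqrt m$ and $\cG_a=\{\max_{2\le\ell\le L-1}\tau_\ell\le a\}$. We quote two results from \cite[Theorem~3 and Appendix~B]{TJB}. For $L\ge3$, uniformly over $a\in[2\sigma+1,2\sigma+4]$,
\begin{equation}\label{eq:local}
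m\ge Kn^3\quad\Longrightarrow\quad\CLS\bigl(\pi(\cdot\mid\cG_a)\bigr)\le\sigma^2+K\sqrt{n^3/m}.
\end{equation}
At every width,
\begin{equation}\label{eq:trivial}
\CP(\pi)\ge\bigl(\sigma^{-2}+n/(2m)\bigr)^{-1}.
\end{equation}

\section{Global transport inequality at every depth}

\begin{theorem}[Global transport inequality]\label{thm:transport}
For every $L\ge3$ and $m\ge Kn^3$,
\[
\CP(\pi)\le\CT(\pi)\le\sigma^2+K(n^3/m)^{1/10}.
\]
\end{theorem}

By \eqref{eq:trivial}, both constants tend to $\sigma^2$ when $m/n^3\to\infty$.

\paragraph{Proof sketch.}
It suffices to prove the LSI for densities $e^u$ with $u$ semiconvex. The full proof is in Appendices~\ref{app:ext} and~\ref{app:transport}.

\paragraph{Step 1. Moderate densities.}
Inside $\cG_a$ we use \eqref{eq:local}. Outside, the last matrix with a large norm has a small likelihood gradient, so the prior dominates in that block. This controls the entropy wherever $u$ is small compared with $m+\norm A_\op^2$.

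\paragraph{Step 2. Large densities.}
Elsewhere $V$ is negligible compared with $u$. Gaussian isoperimetry and semiconvexity then give $u\le(1+o(1))\sigma^2\norm{\nabla u}^2/2$ pointwise, apart from a set that carries a negligible share of the entropy. \qed

\section{Global logarithmic Sobolev inequalities}
\subsection{Three and four layers: convergence to the prior constant}

\begin{theorem}[Global LSI at small depth]\label{thm:lsi}
Suppose Assumption~\ref{a:sat} holds, and consider either of the following cases.
\begin{enumerate}
\item[(a)] $L=3$ and $\eps=\sqrt{n^3/m}$.
\item[(b)] $L=4$, Assumption~\ref{a:gram} holds, and $\eps=(n^4/m)^{1/3}\log(2m)$.
\end{enumerate}
If $\eps\le c$, then $\CLS(\pi)\le\sigma^2+K\eps$.
\end{theorem}

\paragraph{Proof sketch.}
Suppose the later layers have norm $M$. An error of order $o(M^2)$ in the LSI for one block can be charged to the entropy of those layers. Backpropagation through two matrices produces $M^2$ with a small coefficient. Saturation lets us pay this factor once, where the usual perturbation argument would square it. Through three matrices the factor is $M^3$. For well-conditioned inputs, the first layer avoids this cost by moving only its saturated preactivations. Appendix~\ref{app:lsi} gives the proof. \qed

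\subsection{Deeper networks: growth with sample size and width}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\phi=\tanh$ and $C=2$.
\begin{enumerate}
\item[(a)] For each $L\ge4$ and $m\ge10$, the supremum of $\CLS(\pi)$ over datasets of $66$ unit vectors is infinite.
\end{enumerate}
Now take any dataset satisfying Assumption~\ref{a:gram}, with arbitrary labels, $n\ge66$ and $m\ge Kn$.
\begin{enumerate}
\item[(b)] If $L\ge5$, then $\CLS(\pi)\ge e^{cn}m^{-K}$.
\item[(c)] If $L\ge6$, then also $\CLS(\pi)\ge m^{1/4}(n\log m)^{-K}$. Consequently $\CLS(\pi)\ge c(me^n)^c$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
We construct a law whose relative entropy far exceeds its Fisher information. The full proof is in Appendix~\ref{app:lower}.

\paragraph{Step 1. Make the features nearly dependent.}
On linearly independent inputs, a saturated first layer can output any sign matrix. We choose one whose Gram matrix has an eigenvalue of order $\delta^2$, where $\delta^2=e^{-cn}/m$ for (b) and $\delta^2=1/m$ for (c). For (a), the inputs themselves are nearly dependent.

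\paragraph{Step 2. Store energy in the weak direction.}
In the next layer, $N$ neurons have preactivations of order one along the corresponding eigenvector. This costs energy $N\delta^{-2}$. The following neuron compares their outputs with a fixed combination of sign patterns.

\paragraph{Step 3. Hold the energy in place.}
The remaining layers amplify this comparison, so that the likelihood forms a steep wall against the pull of the prior. Their gains multiply, while their costs add. A parity identity makes the force on the comparison weights nearly vanish. We take $N=1$ for (a) and (b), and $N\asymp m$ for (c). \qed

\begin{rem}[Scope]
These laws live on sets of very small posterior mass. They rule out fast entropy contraction from all initial laws, but they do not imply slow mixing from the prior, where the PI applies. The exponents are not optimized. For $L=5$ and a fixed dataset, we do not determine the limit as $m\to\infty$. \qed
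\end{rem}

\subsection{Fixed networks: finiteness}

Call a function \emph{tame} if it is definable in an o-minimal expansion of the real field \cite{vdD}. One such structure contains the semialgebraic functions, the exponential and the error function \cite{Spe}.

\begin{theorem}[Existence of a global LSI]\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] Let $V$ be any tame, locally Lipschitz function that is bounded below and whose gradient grows at most polynomially. Then $\pi\propto e^{-V}\gamma$ has $\CLS(\pi)<\infty$.
\item[(b)] Let $\phi=\sin$ and $C=2$, with the single observation $x_1=1$, $y_1=1$. Then $\CLS(\pi)=\infty$ for all $L\ge3$ and $m\ge1$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.}
A tame potential of at least quadratic growth eventually increases at least at the quadratic rate along each definable curve going to infinity. Appendix~\ref{app:tame} assembles the velocities of these curves into one vector field whose divergence is bounded above. Integration by parts against this field gives (a). For (b), periodicity lets us place the wall arbitrarily far from the origin (Appendix~\ref{app:sine}). \qed

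\begin{rem}
Part (a) covers cross-entropy and squared loss for any finite composition of affine layers, ReLU, tanh, sigmoid, GELU, softmax attention, and normalization with a positive stabilizer. Its constant is not explicit. At large width, the posterior in (b) satisfies the transport inequality with a nearly Gaussian constant, and satisfies no LSI. \qed
\end{rem}

\appendix

\section{Appendix: Upper bounds}

Cross-entropy is $\sqrt2$-Lipschitz in the network output, and $\norm{H_\ell}\le\sqrt m$. Hence $0\le V\le Kn(1+\norm A_\op)$ and $\E_\gamma V\le Kn$. Jensen's inequality gives $e^{-Kn}\le Z\le1$, so
\begin{equation}\label{eq:dom}
\pi\le e^{Kn}\gamma,\qquad|\log(d\pi/d\gamma)|\le Kn(1+\norm A_\op).
\end{equation}
The chain rule gives
\begin{equation}\label{eq:back}
\Bigl\|\frac{\partial V_i}{\partial H_\ell(x_i)}\Bigr\|\le\sqrt2\prod_{k>\ell}\tau_k,\qquad
\norm{\nabla_{W_\ell}V}\le Kn\prod_{k>\ell}\tau_k .
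\end{equation}

\subsection{The exterior of the spectral domain}\label{app:ext}

Put $a_*=2\sigma+2$.

\begin{lemma}[Exterior estimate]\label{lem:ext}
If $m\ge Kn^2$, every bounded Lipschitz $g$ satisfies
\[
\int_{\cG_{a_*}^c}(m+\norm A_\op^2)g^2\,d\pi\le K\bigl(\cE(g)+\pi(g^2)\bigr).
\]
\end{lemma}
\begin{proof}
Let $\vartheta$ rise linearly from $0$ to $\pi/2$ on $[a_*-1,a_*]$ and be constant on either side. For $2\le\ell\le L$, set $\chi_\ell=\sin\vartheta(\tau_\ell)\prod_{k>\ell}\cos\vartheta(\tau_k)$. These functions are $K$-Lipschitz, and their squares sum to one on $\cG_{a_*}^c$.

Let $\psi=\chi_\ell ge^{-V/2}$ and fix every block except $W_\ell$. The function $\psi$ vanishes outside $\{\tau_\ell>2\sigma+1\}$, a set of prior mass at most $e^{-m/(2\sigma^2)}$. Jensen's inequality and the Gaussian LSI in this block give $m\int\psi^2d\gamma\le4\sigma^4\int\norm{\nabla_{W_\ell}\psi}^2d\gamma$. Where $\chi_\ell\ne0$, \eqref{eq:back} gives $\norm{\nabla_{W_\ell}V}\le Kn$. Therefore
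\[
m\,\pi(\chi_\ell^2g^2)\le K\bigl(\cE(g)+\pi(g^2)\bigr)+Kn^2\pi(\chi_\ell^2g^2).
\]
Absorb the last term and sum over $\ell$. This proves the bound with weight $m$.

Where $\chi_L<1$ we have $\norm A_\op^2\le Km$. For the rest, take $\ell=L$ and use
\[
\int\norm A_F^2\psi^2d\gamma\le4\sigma^4\int\norm{\nabla_A\psi}^2d\gamma+2\sigma^2Cm\int\psi^2d\gamma,
\]
which follows from Gaussian integration by parts. Both terms on the right were bounded above.
\end{proof}

Let $\Psi(x)=x\log x-x+1$. For a bounded Lipschitz $f\ge0$ with $\pi(f^2)=1$, write
\[
g=f-1,\qquad \mathcal H=\Ent_\pi(f^2)=\int\Psi(f^2)\,d\pi,\qquad \mathcal R=\cE(f)+\mathcal H .
\]
We use the elementary bounds
\begin{equation}\label{eq:psi}
g^2\le\Psi(f^2)\le g^2\log_+(g^2)+Kg^2,\qquad\Psi(x)\le(x-1)^2 .
\end{equation}
The first of these and Lemma~\ref{lem:ext} give
\begin{equation}\label{eq:out}
\int_{\cG_{a_*}^c}(m+\norm A_\op^2)g^2\,d\pi\le K\mathcal R .
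\end{equation}

\begin{lemma}[Interior entropy]\label{lem:in}
If $m\ge Kn^3$ and $a\in[a_*,a_*+2]$, then
\[
\int_{\cG_a}\Psi(f^2)\,d\pi\le2\sigma^2\int_{\cG_a}\norm{\nabla f}^2d\pi+K\sqrt{n^3/m}\,\mathcal R .
\]
\end{lemma}
\begin{proof}
Let $\pi_a=\pi(\cdot\mid\cG_a)$. By \eqref{eq:dom}, $\pi(\cG_a)\ge1/2$. The left side equals $\pi(\cG_a)[\Ent_{\pi_a}(f^2)+\Psi(\pi_a(f^2))]$. Apply \eqref{eq:local} to the first term. For the second, Cauchy--Schwarz and \eqref{eq:out} give
\[
(\pi_a(f^2)-1)^2\le4\Bigl(\int_{\cG_a^c}g(f+1)\,d\pi\Bigr)^2\le K\mathcal R/m.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transport}}\label{app:transport}

Put $\eps=(n^3/m)^{1/10}$, which we may assume small. Then $n/\sqrt m\le\eps^5$ and $m\ge\eps^{-10}$.

\paragraph{An LSI for semiconvex functions.}
Let $u$ be bounded and Lipschitz, with $u+\norm\theta^2/(2\sigma^2\eps)$ convex. We claim that
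\begin{equation}\label{eq:rlsi}
\Ent_\pi(e^u)\le\frac\Lambda2\int\norm{\nabla u}^2e^ud\pi,\qquad\Lambda=\sigma^2(1+K\eps).
\end{equation}
Normalize $\pi(e^u)=1$ and take $f=e^{u/2}$. Lemma~\ref{lem:in} handles $\cG_{a_*}$. By \eqref{eq:psi} and \eqref{eq:out}, the part of $\cG_{a_*}^c$ where $u\le\eps(m+\norm A_\op^2)$ contributes at most $K\eps\mathcal R$ to $\mathcal H$. On the remaining part,
\[
\Psi(f^2)\le ue^u\le2\sigma^2(1-\eps)^{-2}\norm{\nabla f}^2
\]
almost everywhere outside the set
\[
B=\bigl\{u>\eps(m+\norm A_\op^2),\ \ \sigma\norm{\nabla u}<(1-\eps)\sqrt{2u}\bigr\}.
\]
It suffices to show $\int_Bue^ud\pi\le\eps\mathcal H$, since then $\mathcal H\le2\sigma^2\cE(f)+K\eps\mathcal R$.

For an integer $s\ge\eps m/2$, let $B_s=B\cap\{s\le u<s+1\}$. Let $B_s'$ be its neighborhood of radius $\sigma h$, where $h=\eps^2\sqrt{2s}/4$. On $B_s'$ we have $\norm A_\op\le K\sqrt{s/\eps}$, so \eqref{eq:dom} gives $|\log(d\pi/d\gamma)|\le K\eps^4s$. Since $\pi(B_s)\le e^{-s}$, the mass $\gamma(B_s)$ is the standard normal tail at some $x\ge(1-\eps/4)\sqrt{2s}$. Gaussian isoperimetry bounds $\gamma(B_s')$ below by the tail at $x-h$. Thus
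\[
\gamma(B_s')\ge e^{xh-h^2/2}\gamma(B_s).
\]
Semiconvexity gives $u\ge s-(1-3\eps/4)h\sqrt{2s}-h^2/(2\eps)$ on $B_s'$. Combining these estimates,
\[
\int_{B_s'}e^ud\pi\ge\exp\Bigl(\frac\eps2h\sqrt{2s}-\frac{h^2}\eps-K\eps^4s-1\Bigr)\int_{B_s}e^ud\pi\ge e^{\eps^3s/16}\int_{B_s}e^ud\pi .
\]
The left side is at most $\mathcal H$, because $u\ge2$ on $B_s'$. Finally, $\sum_{s\ge\eps m/2}(s+1)e^{-\eps^3s/16}\le\eps$. This proves \eqref{eq:rlsi}.

\paragraph{Passage to transport.}
For bounded Lipschitz $\psi$, let $Q_t\psi(x)=\inf_y\{\psi(y)+\norm{x-y}^2/(2t)\}$. Put $\psi_0(x)=\sup_y\{Q_1\psi(y)-\norm{x-y}^2/2\}$. Then $\psi_0\le\psi$, $Q_1\psi_0\ge Q_1\psi$, and $\psi_0+\norm\cdot^2/2$ is convex. The quadratic form
\[
\norm{x-y}^2/t+\norm x^2/(1-t)-\norm y^2
\]
is nonnegative, and partial minimization preserves convexity. Hence $Q_t\psi_0+\norm\cdot^2/(2(1-t))$ is convex, and \eqref{eq:rlsi} applies to $u=tQ_t\psi_0/\Lambda$ for $t\le1-\eps$.

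Set $F(t)=(\Lambda/t)\log\pi(e^u)$. The equation $\partial_tQ_t\psi_0=-\norm{\nabla Q_t\psi_0}^2/2$ gives, for almost every $t$,
\[
F'(t)=\frac\Lambda{t^2\pi(e^u)}\Bigl(\Ent_\pi(e^u)-\frac\Lambda2\int\norm{\nabla u}^2e^ud\pi\Bigr)\le0 .
\]
Also $F(0+)=\pi(\psi_0)\le\pi(\psi)$ and $Q_{1-\eps}\psi_0\ge Q_1\psi$. With $\Lambda'=\Lambda/(1-\eps)$, we obtain $\Lambda'\log\pi(e^{Q_1\psi/\Lambda'})\le\pi(\psi)$. This is the dual form of $\CT(\pi)\le\Lambda'$ \cite{BG}. \qed

\subsection{Proof of Theorem~\ref{thm:lsi}}\label{app:lsi}

\begin{lemma}[One block]\label{lem:block}
Let $\gamma_D$ be the standard Gaussian on $\R^D$, and let $\norm{\nabla V}\le G$. Let $b$ be a Lipschitz vector field with $\norm{x-b(x)}\le B$, $\dv b\le D$ and $|b\cdot\nabla V|\le S$. For a compactly supported density $q$ with $\sqrt q$ Lipschitz, put $\mathcal J=\E_q\norm{\nabla\log q+x+\nabla V}^2$. Then, for every $w>0$,
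\[
\KL(q\|\gamma_D)\le\frac{\mathcal J}2+\frac{B^2}2+S+\frac{(G+B)^2}{2w}+\frac D2\log(1+w).
\]
In particular, when $b(x)=x$, we have $\KL(q\|\gamma_D)\le\mathcal J/2+S+G\sqrt D$.
\end{lemma}
\begin{proof}
Write $s=\nabla\log q$ and $y=s+x+\nabla V$. Expand $\norm y^2=\norm{y-b}^2+2b\cdot y-\norm b^2$ and use $\E_q[b\cdot s]=-\E_q\dv b$. This gives
\[
\mathcal J\ge\E_q\norm{y-b}^2+\E_q\norm x^2-B^2-2D-2S .
\]
The LSI for the Gaussian of variance $1/(1+w)$ can be rewritten as
\[
\KL(q\|\gamma_D)\le\tfrac12\E_q\norm x^2-D+\frac{\E_q\norm s^2}{2(1+w)}+\frac D2\log(1+w).
\]
Now use $\norm s^2\le(1+w)\norm{y-b}^2+(1+1/w)(G+B)^2$. The last assertion follows from $\log(1+w)\le w$ and optimization over $w$.
\end{proof}

\paragraph{A defective LSI.}
In both cases of the theorem, $\eps\ge\sqrt{n^3/m}$. We first prove
\begin{equation}\label{eq:def}
\Ent_\pi(\psi^2)\le2\sigma^2(1+K\eps)\cE(\psi)+K\eps m\,\pi(\psi^2).
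\end{equation}
Let $\psi$ be smooth and compactly supported, with $\nu=\psi^2\pi$ a probability measure. Put $H=\KL(\nu\|\gamma)$ and $M=\sqrt m+\sum_{\ell\ge2}\norm{W_\ell}_\op$. Gaussian concentration gives $\gamma(e^{M^2/K})\le e^m$. Entropy duality then gives $\E_\nu M^2\le K(m+H)$.

Because $\gamma$ is a product, $H$ is at most the sum over blocks of the expected relative entropy of one block given the others. The corresponding conditional Fisher informations, taken relative to $\pi$, sum to $4\cE(\psi)$. We bound each conditional entropy by $\frac{\sigma^2}2(1+\eps)$ times its Fisher information, plus an error $K\eps M^2$. Rescaling by $\sigma$ in Lemma~\ref{lem:block} changes only $K$.

\emph{The blocks $W_L$ and $W_{L-1}$.} By \eqref{eq:back}, the gradient of $V$ in these blocks is at most $KnM/\sqrt m$. The Gaussian LSI and Young's inequality give the error $Kn^2M^2/(\eps m)\le K\eps M^2$.

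\emph{The block $W_{L-2}$.} Given the other blocks, $V$ depends only on the projections of the rows onto the span of the $n$ inputs to this layer. Split off the orthogonal complement by subadditivity and apply the Gaussian LSI there. The remaining dimension is $D\le mn$. Take $b(x)=x$. Since $t\phi'(t)$ is bounded, \eqref{eq:back} gives $S\le KnM^2/\sqrt m$ and $G\le KnM^2/m$. The error is $S+G\sqrt D\le K\sqrt{n^3/m}\,M^2$.

\emph{The block $W_1$ when $L=4$.} Here $M$ is fixed by the conditioning, and we may again reduce to $d=n$. The previous argument has one more factor $M/\sqrt m$ and gives the error $Kn^{3/2}M^3/m$. This suffices if $M\le\eps m/n^{3/2}$.

Otherwise, let $X$ have rows $x_i$, and apply to each row $w$ of $W_1$ the field
\[
b(w)=X^{-1}\varsigma(Xw),\qquad\varsigma(t)=\operatorname{sign}(t)(|t|-6\log M)_+ .
\]
Its divergence is at most $n$ per row, and $B^2\le Kmn\log^2M$ by Assumption~\ref{a:gram}. Assumption~\ref{a:sat} gives $|\varsigma\phi'|\le KM^{-6}$, so $S\le K$. Choosing the free parameter in Lemma~\ref{lem:block} to be $(G+B)^2$ gives the error $Kmn\log^2M$. For $M>\eps m/n^{3/2}$, this is at most $Kn^4\log^2(2m)M^2/(\eps^2m)\le K\eps M^2$.

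Summing gives $H\le2\sigma^2(1+\eps)\cE(\psi)+K\eps(m+H)$. Also $\KL(\nu\|\pi)\le H+\E_\nu V$ and $V\le KnM\le K\eps M^2$. These two estimates prove \eqref{eq:def}.

\paragraph{Removing the defect.}
Take $f,g,\mathcal H,\mathcal R$ as in Appendix~\ref{app:ext}. By the pigeonhole principle, there is $a\in[a_*+\eps,a_*+2]$ such that $\cG_a\setminus\cG_{a-\eps}$ carries at most a fraction $\eps$ of $\cE(f)$. Let $\chi\in[0,1]$ vanish on $\cG_{a-\eps}$, equal one outside $\cG_a$, and satisfy $\norm{\nabla\chi}\le1/(\eps\sqrt m)$. For $\psi=\chi g$, \eqref{eq:out} gives $\pi(\psi^2)\le K\mathcal R/m$ and
\[
\cE(\psi)\le(1+\eps)\int_{\cG_{a-\eps}^c}\norm{\nabla f}^2d\pi+\frac{K\mathcal R}{\eps^3m^2}\le\int_{\cG_a^c}\norm{\nabla f}^2d\pi+K\eps\mathcal R .
\]
Since $\pi(\psi^2)\le2$, we have $\int\psi^2\log_+\psi^2d\pi\le\Ent_\pi(\psi^2)+2\pi(\psi^2)$. Thus \eqref{eq:psi} and \eqref{eq:def} yield
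\[
\int_{\cG_a^c}\Psi(f^2)\,d\pi\le2\sigma^2\int_{\cG_a^c}\norm{\nabla f}^2d\pi+K\eps\mathcal R .
\]
Adding Lemma~\ref{lem:in} gives $\mathcal H\le2\sigma^2\cE(f)+K\eps(\cE(f)+\mathcal H)$, which proves the theorem. \qed

\section{Appendix: Lower bounds}\label{app:lower}

\subsection{Test measures}

For a reference law $P$ and functions $\zeta_1,\dots,\zeta_n$, define
\begin{equation}\label{eq:nu}
d\nu=\mathcal Z^{-1}\exp\Bigl(-V+\sum_i\min\{\zeta_i,1\}\Bigr)dP .
\end{equation}
The loss cancels in $d\nu/d\pi$. Wherever all $\zeta_i<1$,
\begin{equation}\label{eq:score}
\nabla\log\frac{d\nu}{d\pi}=\nabla\log\frac{dP}{d\gamma}+\sum_i\nabla\zeta_i .
\end{equation}

\begin{lemma}[Wall]\label{lem:wall}
Let $T\ge4n$ and $\mathcal Z\ge e^{-T/4}$. Suppose $P(\cA^c)\le e^{-2T}$, and that on $\cA$ the inequality $\zeta_i\ge1$ implies $V_i\ge T$. Put $\cA'=\cA\cap\{-T\le\zeta_i<1\text{ for all }i\}$. Then $\int_{(\cA')^c}F\,d\nu\le2e^{-T/2}\norm F_{L^2(P)}$ for every $F\ge0$.
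\end{lemma}
\begin{proof}
The exponential in \eqref{eq:nu} is at most $e^{n-T}$ on $\cA\setminus\cA'$, and at most $e^n$ everywhere. Apply Cauchy--Schwarz on $\cA^c$.
\end{proof}

We bound entropy from below by $\KL(\nu\|\pi)\ge\nu(E)\log(1/\pi(E))-\log2$, valid for every event $E$.

\subsection{Sign patterns with one weak direction}

Products and quotients of vectors in $\R^n$ are coordinatewise, and a dot denotes the inner product. Fix $J\ge0$ with $n\ge16+50(J+1)$. Define $\hat r,t\in\R^n$ as follows.
\begin{itemize}
\item Sixteen \emph{core} indices are labeled by $\omega\in\{0,1\}^4$. With $|\omega|=\sum_k\omega_k$, they have $t_\omega=|\omega|/5$ and $\hat r_\omega=(-1)^{|\omega|}(25-|\omega|^2)2^J$. All other entries of $t$ are zero.
\item For each \emph{level} $k=0,\dots,J$, there are $25$ indices with $\hat r_i=2^k$ and $25$ with $\hat r_i=-2^k$.
\item The remaining indices have $\hat r_i=0$.
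\end{itemize}
Put $r=\hat r/\norm{\hat r}$, $v=1-t^2$ and $z=\operatorname{artanh}t$. Let $s^0=\one$. For $1\le k\le4$, let $s^k$ equal $-1$ on the core indices with $\omega_k=1$, and $1$ elsewhere. Then
\begin{equation}\label{eq:id}
t=\frac1{10}\sum_{k=1}^4(s^0-s^k),\qquad r\perp\one,\ t,\ s^0/v,\dots,s^4/v,\qquad|r\cdot z|\ge c .
\end{equation}
The orthogonality holds because each level sums to zero and parity annihilates polynomials in $\omega$ of degree at most three. For the last claim, $\norm{\hat r}\le K2^J$, while $2^{-J}\hat r\cdot z$ is a fixed rational combination of the numbers $\log\frac{5+k}{5-k}$. Only $k=2$ involves the prime $7$, so this combination is nonzero.

We need Gram matrices $\Gamma$ that satisfy, for some $0<\delta^2\le p\le1$ and all $y\in\R^n$,
\begin{equation}\label{eq:G}
\Gamma_{ii}=1,\qquad r^\top\Gamma r\le\delta^2,\qquad p\norm{y-(r\cdot y)r}^2+\delta^2(r\cdot y)^2\le Kn\,y^\top\Gamma y .
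\end{equation}

\begin{lemma}[Sign matrix]\label{lem:signs}
Let $q\ge1$ be an integer and $m\ge Knq$. There is $S\in\{\pm1\}^{m\times n}$ such that $\Gamma=S^\top S/m$ satisfies \eqref{eq:G} with $p=q/m$ and $\delta^2=4^{-J}/m$. Moreover $\Gamma\preceq\one\one^\top+Kn^2pI$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ consist of the following sets, on each of which $\hat r$ sums to zero:
\begin{itemize}
\item all pairs of indices of opposite sign on a common level;
\item for each $k\ge1$, one triple with a positive index of level $k$ and two negative indices of level $k-1$;
\item each core index, together with $25-|\omega|^2$ indices of the opposite sign on level $J$;
\item each singleton with $\hat r_i=0$.
\end{itemize}
There are at most $Kn$ such sets. Suppose $|\sum_{i\in B}y_i|\le\epsilon$ for all $B\in\mathcal B$. Choose $\alpha$ so that $e=y-\alpha\hat r$ vanishes at one index of level $J$. By the pairs, the numbers $\operatorname{sign}(\hat r_i)e_i$ agree within $2\epsilon$ on each level. By the triples, the maximum of $|e_i|$ on level $k-1$ is at most half that on level $k$, plus $K\epsilon$. The remaining sets then give
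\begin{equation}\label{eq:stable}
\norm{y-\alpha\hat r}_\infty\le K\epsilon .
\end{equation}

Give $S$ exactly $q$ rows $\one-2\cdot1_B$ for each $B\in\mathcal B$, and one row $\one-2e_{i_0}$, where $\hat r_{i_0}=1$. Let all other rows, at least $m/2$ of them, equal $\one$. Only the row $\one-2e_{i_0}$ fails to annihilate $r$, so $r^\top\Gamma r=4/(m\norm{\hat r}^2)\le\delta^2$.

If $y^\top\Gamma y=1$, then $|\one\cdot y|\le\sqrt2$ and $|y_{i_0}|\le K\sqrt m$, and \eqref{eq:stable} holds with $\epsilon=K/\sqrt p$. Hence $|\alpha|\le K\sqrt m$, and the last inequality in \eqref{eq:G} follows. The upper bound on $\Gamma$ follows by counting the nonconstant rows.
\end{proof}

Given $\Gamma$ satisfying \eqref{eq:G}, put $u=\Gamma^{-1}z$ and $\mu=u/v$. Inverting the last inequality in \eqref{eq:G} and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:inv}
\norm{\Gamma^{-1}}_\op+\norm\mu\le\frac{Kn}{\delta^2},\qquad
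y^\top\Gamma^{-1}y\le\frac{Kn\norm y^2}p\quad\text{and}\quad|u\cdot y|\le\frac{Kn\norm y}{\delta\sqrt p}\quad\text{for }y\perp r .
\end{equation}

\subsection{Construction of the test law}

Energy is stored in layer $\ell_0\in\{1,2\}$. If $\ell_0=1$, we take $d=n$, let $\Phi$ have columns $x_i$, and assume that $\Gamma=\Phi^\top\Phi$ satisfies \eqref{eq:G}. If $\ell_0=2$, the inputs satisfy Assumption~\ref{a:gram}, and $\Phi=S/\sqrt m$ comes from Lemma~\ref{lem:signs}. In both cases $\Phi$ is deterministic.

The network is odd, so replacing $(x_i,y_i)$ by $(-x_i,-y_i)$ does not change $\pi$. When $\ell_0=2$, we may therefore assume $y_i\mu_i\ge0$ for all $i$. When $\ell_0=1$, we choose the labels in this way.

Let $m\ge10$ and $T=(n\log(m/\delta))^2$. We use two sets of parameters:
\[
\begin{array}{llccccc}
\toprule
&\text{conditions}&N&\Omega&R&\eta&\eta_0\\
\midrule
\text{(I)}&L\ge\ell_0+3,\ p\ge1/m&1&mT&\Omega\delta^{-2/3}&1/R&1/R\\
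\text{(II)}&L\ge6,\ \ell_0=2,\ J=0,\ q=\lceil\sqrt m\rceil&\lfloor m/10\rfloor&T&\Omega m^{7/8}&m^{-5/8}&m^{-3/8}\\
\bottomrule
\end{array}
\]
Put $\rho=R/\sqrt N$ and $\kappa=R/\sqrt m$. In case (II), $\delta^2=1/m$, $p\asymp m^{-1/2}$ and $\rho\asymp\kappa=Tm^{3/8}$. We write $a\lesssim b$ for $a\le\Omega^Kb$.

\begin{proposition}\label{prop:trap}
There is a constant $K_0$ such that, in either case, $1/\delta\ge\Omega^{K_0}$ implies $\CLS(\pi)\gtrsim N\delta^{-2}R^{-2}$.
\end{proposition}

\begin{proof}
For large $K_0$, the hypothesis makes $T/n$ large. It also makes $e^{-cT}$ smaller than $(\delta/m)^{Kn}$ for all the constants $c,K$ that occur below.

\paragraph{Step 1. The reference law.}
Under $P$, the rows of all weight matrices are independent. A \emph{saturated} neuron has an assigned sign pattern in $\{\pm1\}^n$. Its row has the prior covariance and a shifted mean.

\emph{Layer $1$, if $\ell_0=2$.} All neurons are saturated, with patterns the rows of $S$. The mean of $W_1$ is the matrix of least norm that sends $x_i$ to $2TSe_i$.

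\emph{Layer $\ell_0$.} There are $N$ \emph{loaded} neurons. For such a neuron with row $w_j$, put $z_j=\Phi^\top w_j$ and $h_j=\tanh z_j$. We draw
\[
h_j\sim\mathcal N(t,\Sigma)\ \text{conditioned on }(-1,1)^n,\qquad\Sigma=\eta^2I+\eta_0^2vv^\top,
\]
and draw the component of $w_j$ in $\ker\Phi^\top$ from the prior. The other neurons are saturated. There are $N$ with each pattern $s^1,\dots,s^4$, and the rest, at least $m/2$, have pattern $s^0$. A neuron with pattern $s$ has mean row $2T\Phi\Gamma^{-1}(s/v)$, and for it we set $h_j=s$.

\emph{The first row $\lambda$ of $W_{\ell_0+1}$.} We draw $\lambda\sim\mathcal N(\lambda^*,\kappa^{-2}I)$. The mean is $\rho$ on loaded neurons, $\rho/10$ on neurons with patterns $s^1,\dots,s^4$, $-2\rho/5$ on $N$ neurons with pattern $s^0$, and zero elsewhere. By \eqref{eq:id},
\begin{equation}\label{eq:Y}
Y:=\sum_j\lambda_jh_j=\rho\sum_{j\text{ loaded}}(h_j-t)+\sum_j(\lambda_j-\lambda_j^*)h_j .
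\end{equation}

\emph{The first row of $W_\ell$, for $\ell_0+2\le\ell\le L$.} It has the prior law with two changes. Its first entry has mean $R$, and the coordinate $\beta_\ell=m^{-1/2}\sum_{j\ge2}(W_\ell)_{1j}$ has variance $R^{-2}$.

\emph{The other neurons after layer $\ell_0$.} They are saturated with pattern $\one$. Their mean weight is $4T/\sqrt m$ on each neuron of pattern $\one$ in the preceding layer, and zero elsewhere.

Define $\nu$ by \eqref{eq:nu}, with
\[
\zeta_i=-\frac{\mu_iY_i}{\sigma^2\rho}.
\]
Let $\cA$ be the event on which the following hold:
\begin{itemize}
\item each saturated preactivation is within $T/2$ of the value that its mean row would produce;
\item each loaded neuron has $\norm{\Sigma^{-1/2}(h_j-t)}\le T$;
\item each $\beta_\ell$, and each entry of the other Gaussian vectors in layers $\ell\ge\ell_0$, is within $T$ standard deviations of its mean.
\end{itemize}
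Given the earlier layers, a preactivation error is Gaussian with variance at most $K$. A union bound gives $P(\cA^c)\le e^{-2T}$. The conditioning on $(-1,1)^n$ also removes probability at most $e^{-2T}$ in total.

By induction over layers, on $\cA$ every saturated output is within $2e^{-2T}$ of its pattern. All weights in layers $\ell\ge\ell_0$ are at most $(m/\delta)^K$. Let $Z_\ell\in\R^n$ be the preactivations of the first neuron of layer $\ell$, so that $Z_L=(f_\theta(x_i))_i$. On $\cA$,
\begin{equation}\label{eq:amp}
Z_{\ell_0+1}=Y/\sqrt m+O(e^{-T}),\qquad Z_\ell=\kappa_\ell\tanh Z_{\ell-1}+\beta_\ell\one+O(e^{-T})\quad(\ell\ge\ell_0+2),
\end{equation}
where $\kappa/2\le\kappa_\ell\le2\kappa$ and $|\beta_\ell|\le T/R$.

\paragraph{Step 2. The wall.}
Suppose $\zeta_i\ge1$ at a point of $\cA$. By \eqref{eq:inv} and \eqref{eq:amp}, $-y_iZ_{\ell_0+1,i}\ge b$, where $b=c\rho\delta^2/(n\sqrt m)$. Let $k=L-\ell_0-1$. This is at least $2$ in case (I) and at least $3$ in case (II). The choice of $R$ gives
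\[
\kappa\ge T^2,\qquad\kappa b\ge T^2/R,\qquad\kappa^kb\ge T^2 .
\]
Since $\tanh x\ge\frac12\min\{x,1\}$ for $x\ge0$, each step of \eqref{eq:amp} turns a lower bound $x\ge\min\{b,1\}$ into the lower bound $\frac\kappa8\min\{x,1\}$. Hence
\[
V_i\ge-y_if_\theta(x_i)\ge\min\{(\kappa/8)^kb,\ \kappa/8\}\ge T .
\]

\paragraph{Step 3. The normalizing constant.}
Omit the conditioning on $(-1,1)^n$ for the moment. Given $\lambda$, the vector $Y$ is Gaussian with covariance $\Sigma\sum_{j\text{ loaded}}\lambda_j^2$. Each coordinate of its conditional mean is a centered Gaussian function of $\lambda$, with variance at most $m/\kappa^2$. Since $\kappa^2\eta\ge1$ in both cases, $m/\kappa^2\le R^2\eta^2$.

With probability at least $1/2$, the conditional mean therefore has squared norm at most $4nR^2\eta^2$, and the conditional covariance lies between $R^2\eta^2I/4$ and $KnR^2I$. It follows that, for any constant $K$, the event
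\[
|Y_i|\le(\delta/m)^K\ \text{ for all }i,\qquad|\beta_\ell|\le(\delta/m)^K\ \text{ for all }\ell
\]
has probability at least $(\delta/m)^{K'n}$. Restoring the conditioning and intersecting with $\cA$ loses at most $2e^{-2T}$. For large $K$, \eqref{eq:amp} gives $|f_\theta(x_i)|\le1$ and $|\zeta_i|\le1$ on the intersection. Thus $\mathcal Z\ge e^{-T/4}$, and Lemma~\ref{lem:wall} applies.

\paragraph{Step 4. The entropy.}
Lemma~\ref{lem:wall} gives $\nu(\cA')\ge1/2$. On $\cA'$, every loaded neuron has $|r\cdot z_j|\ge c$, by \eqref{eq:id}. Under $\gamma$, these $N$ variables are independent centered Gaussians of variance at most $\sigma^2\delta^2$. By \eqref{eq:dom}, $\pi(\cA')\le\exp(Kn-cN\delta^{-2})$. Hence $\KL(\nu\|\pi)\ge cN\delta^{-2}$.

\paragraph{Step 5. The Fisher information.}
It remains to show $I(\nu\|\pi)\lesssim R^2$. The fourth moment of $\nabla\log(d\nu/d\pi)$ under $P$ is at most $(m/\delta)^K$. By Lemma~\ref{lem:wall}, it suffices to show that the vector \eqref{eq:score} has norm $\lesssim R$ on $\cA'$. In both cases,
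\begin{equation}\label{eq:sizes}
m/p\lesssim R^2,\qquad\frac1{\delta\sqrt p}\lesssim\kappa\rho,\qquad\frac1{\delta^2}\lesssim\kappa\rho^2,\qquad\frac{\eta_0}\delta\lesssim\rho .
\end{equation}
For a loaded neuron we also have
\begin{equation}\label{eq:pin}
\norm{\mu(h_j-t)}\lesssim\rho\ \text{ in case (I)},\qquad\norm{\mu(h_j-t)}\lesssim m^{5/8}\ \text{ in case (II)}.
\end{equation}
In case (I), multiply \eqref{eq:Y} by $\mu/\rho$ and use $|\zeta_i|\le T$, $|\lambda_j-\lambda_j^*|\le T/\kappa$ and \eqref{eq:sizes}. In case (II), use $\norm\mu\lesssim m$ and $\norm{h_j-t}\lesssim\eta_0$.

\emph{Saturated rows and the first rows after layer $\ell_0+1$.} The functions $\zeta_i$ do not depend on these rows. For a saturated row, \eqref{eq:score} is its mean divided by $\sigma^2$. By \eqref{eq:id} and \eqref{eq:inv}, the squared norms of these means sum to $\lesssim m/p\lesssim R^2$. Each of the first rows contributes a vector of norm at most $KTR$.

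\emph{The row $\lambda$.} The first term of \eqref{eq:score} is $\lambda/\sigma^2-\kappa^2(\lambda-\lambda^*)$, of norm $\lesssim R$. The second has coordinates $-\mu\cdot h_j/(\sigma^2\rho)$. By \eqref{eq:id}, \eqref{eq:inv} and \eqref{eq:sizes},
\[
|\mu\cdot s^k|=|u\cdot(s^k/v)|\lesssim\kappa\rho ,
\]
and the same bound follows for $\mu\cdot t$. Together with \eqref{eq:pin}, each coordinate is $\lesssim\kappa$. The norm is thus $\lesssim\kappa\sqrt m=R$.

\emph{A loaded row.} The gradient in $w_j$ is $\Phi$ times the gradient in $z_j$. We therefore measure the latter in the norm $\norm y_\Gamma^2=y^\top\Gamma y$. Under the prior, $z_j\sim\mathcal N(0,\sigma^2\Gamma)$. Since $\Gamma^{-1}z=\mu v$, the leading terms of \eqref{eq:score} cancel. What remains is
\[
\frac1{\sigma^2}\Bigl[\Gamma^{-1}(z_j-z)-\frac{\lambda_j-\rho}\rho\,\mu(1-h_j^2)+F\Bigr]-(1-h_j^2)e-2h_j,
\]
where $F=\mu(h_j^2-t^2)$ and $e=\Sigma^{-1}(h_j-t)$. The first two terms in the bracket have $\Gamma$-norm $\lesssim\eta_0/\delta$ and $\lesssim\delta^{-2}/(\kappa\rho)$. Both are $\lesssim\rho$, and so is $\norm{h_j}_\Gamma$. On $\cA$ we have $\norm e\le T/\eta$ and $|v\cdot e|\le T/\eta_0$. In case (I), this and \eqref{eq:pin} show that the two remaining terms are $\lesssim\rho$.

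In case (II), Lemma~\ref{lem:signs} gives $\norm y_\Gamma\lesssim|\one\cdot y|+m^{-1/4}\norm y$. Both $\norm F$ and $\norm e$ are $\lesssim m^{5/8}$, so it remains to bound the coordinate sums by $m^{3/8}$. First,
\[
|\one\cdot((1-h_j^2)e)|\lesssim|v\cdot e|+\eta_0/\eta\lesssim m^{3/8}.
\]
Next write $h_j-t=\eta_0\xi_0v+\eta\xi$, with $\xi_0^2+\norm\xi^2\le T^2$. Then $F=2\eta_0\xi_0ut+2\eta\mu t\xi+\mu(h_j-t)^2$. Since $t\perp r$, \eqref{eq:inv} gives $|u\cdot t|\lesssim m^{3/4}$. Hence
\[
|\one\cdot F|\lesssim\eta_0m^{3/4}+m(\eta+\eta_0^2)\lesssim m^{3/8}.
\]

In both cases, the loaded rows contribute $\lesssim N\rho^2=R^2$ to the squared norm. The proposition follows from $\CLS(\pi)\ge2\KL(\nu\|\pi)/I(\nu\|\pi)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Take $n=66$ and $J=0$. Let $\Gamma_0$ be the average of $ss^\top$ over $s=\one$ and $s=\one-2\cdot1_B$, $B\in\mathcal B$. By \eqref{eq:stable}, its kernel is the span of $r$. For $\delta\le1/2$, the matrix $\Gamma=(1-\delta^2)\Gamma_0+\delta^2I$ satisfies \eqref{eq:G} with $p=1$. It is the Gram matrix of $66$ unit vectors. Case (I) with $\ell_0=1$ gives $\CLS(\pi)\ge\delta^{-2/3}(mT)^{-K}$, which tends to infinity as $\delta\to0$.

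(b) Use case (I) with $\ell_0=2$, $q=1$ and the largest admissible $J$. Then $\Omega\le m^K$, and the proposition gives $\CLS(\pi)\ge2^{2J/3}m^{-K}$.

(c) Case (II) gives $\CLS(\pi)\gtrsim m^2/m^{7/4}$. The condition $m\ge Knq$ of Lemma~\ref{lem:signs} follows from $1/\delta\ge\Omega^{K_0}$.

If $1/\delta<\Omega^{K_0}$ in (b) or (c), the asserted bound follows from \eqref{eq:trivial} after increasing $K$. The last assertion of (c) follows by taking a geometric mean of the two bounds, with a small fixed weight on the bound in (b). \qed

\subsection{Proof of Theorem~\ref{thm:finite}(b)}\label{app:sine}

Here constants may depend on $m$. Let $M\to\infty$ through multiples of $2\pi$, and put $T=\log^2M$ and $R=T\sqrt M$. Define $\theta^*$ by
\[
(W_1)_{11}=M,\qquad(W_2)_{11}=A_{11}=R,\qquad(W_\ell)_{11}=\sqrt m\quad(3\le\ell\le L-1),
\]
with all other entries zero. Write $w=(W_1)_{11}$ for the variable entry, and take
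\[
P=\mathcal N\bigl(\theta^*,(RT^2)^{-2}I\bigr),\qquad\zeta_1=-M(w-M)/\sigma^2,\qquad\cA=\{\norm{\theta-\theta^*}_\infty\le1/(RT)\}.
\]
On $\cA$, the first neuron of each hidden layer after the first has preactivation $O(1/T)$. All other neurons have output $O(1/R)$. Consequently
\[
f_\theta(1)=(1+o(1))R^2(w-M)/m+O(1/R).
\]
Thus $\zeta_1\ge1$ implies $V\ge cT^2\ge T$. The event $\cA\cap\{|w-M|\le R^{-2}\}$ shows that $\mathcal Z\ge c/R$. Lemma~\ref{lem:wall} therefore applies.

In \eqref{eq:score}, the gradient of $\zeta_1$ cancels the entry $M/\sigma^2$. This gives $I(\nu\|\pi)\le KR^2T^6=KMT^8$. On the other hand, $\pi(\cA)\le e^{-cM^2}$ gives $\KL(\nu\|\pi)\ge cM^2$. The ratio is unbounded. \qed

\section{Appendix: Tame losses}\label{app:tame}

We use three facts from \cite{vdD}. Sets described by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection. A definable function on a half-line is eventually $C^1$ and monotone.

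The last fact has two consequences. If $u>0$ is definable, then $tu'/u$ has a limit in $[-\infty,\infty]$, equal to the limit of $\log u/\log t$. If $y$ is definable and bounded, then $ty'\to0$.

\begin{lemma}[Monotone selection]\label{lem:select}
Let $\mathcal K(t,y)\subset\R^k$, for $t>0$ and $y\in[-1,1]^k$, be a definable family of compact convex sets. Suppose that every definable curve $y(t)$ in the cube satisfies $ty'(t)\in\mathcal K(t,y(t))$ for all large $t$. Then, for $t$ beyond some $t_0$, there is a definable selection $v(t,y)\in\mathcal K(t,y)$ such that $v_j-y_j$ is nonincreasing in $y_j$ for every $j$.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is the hypothesis. Write $y=(z,s)$ with $s\in[-1,1]$. Let $\mathcal K'(t,z)$ be the set of $w\in\R^{k-1}$ such that, for all $s_1\le s_2$, there are $\xi_1,\xi_2$ with
\[
(w,\xi_i)\in\mathcal K(t,z,s_i),\qquad\xi_2-\xi_1\le s_2-s_1 .
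\]
This family is definable. Each member is an intersection of projections of compact convex sets, so it is compact and convex.

Suppose that a definable curve $z(t)$ violates the hypothesis for $\mathcal K'$. It then does so for all large $t$, and we may choose witnesses $s_1(t)\le s_2(t)$ definably. The hypothesis for the curves $(z,s_i)$ shows that $\xi_i=ts_i'$ eventually satisfies the first condition. The bounded function $\Delta=s_2-s_1\ge0$ eventually has $t\Delta'\le\Delta$, which is the second condition. This is a contradiction.

By induction, $\mathcal K'$ has a selection $w(t,z)$ of the required kind. Let $[\alpha(s),\beta(s)]$ be the nonempty interval of $\xi$ with $(w,\xi)\in\mathcal K(t,z,s)$. Then $\alpha(s_2)-s_2\le\beta(s_1)-s_1$ whenever $s_1\le s_2$. Set
\[
v_k=s+\sup_{s'\ge s}(\alpha(s')-s').
\]
This lies in $[\alpha(s),\beta(s)]$, and $v_k-s$ is nonincreasing in $s$. Take $v=(w,v_k)$.
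\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}(a)]
Write $d\pi=e^{-U}dx$ on $\R^D$, so that $U\ge\norm x^2/(2\sigma^2)-K$. Constants may now depend on $U$ and $D$.

\paragraph{The vector field.}
When $\norm y\ge1/2$ and $U$ is differentiable at $ty$, set
\[
\mathcal K(t,y)=\{v:\norm v\le1,\ t(y+v)\cdot\nabla U(ty)\ge U(ty)\}.
\]
Otherwise let $\mathcal K(t,y)$ be the unit ball. A definable curve eventually stays in one of the two cases, and $ty'\to0$. In the first case, $u(t)=U(ty(t))\ge ct^2$, so $tu'/u$ has limit at least $2$. Thus Lemma~\ref{lem:select} applies.

Choose a smooth $\chi\ge0$ supported in $(1/2,1)$ with $\int\chi(s)\,ds/s=1$, and define
\[
b(x)=x+\int_{t_0}^\infty\chi(\norm x/t)\;t\,v(t,x/t)\,\frac{dt}t .
\]
Then $\norm b\le3\norm x$, and $b\cdot\nabla U\ge U$ almost everywhere on $\{\norm x>t_0\}$. Monotonicity along coordinate lines gives $\dv_x[t\,v(t,x/t)]\le D$ in the sense of distributions. No regularity in the other coordinates is needed for this. Hence $\dv b\le K$.

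\paragraph{The inequalities.}
Testing the last bound against $g^2e^{-U}$, for compactly supported Lipschitz $g$, gives
\[
\int g^2\,b\cdot\nabla U\,d\pi\le2\int g\,b\cdot\nabla g\,d\pi+K\pi(g^2).
\]
Outside a large ball $B$, $U$ is large and $\norm b^2\le KU$. Young's inequality yields
\begin{equation}\label{eq:hardy}
\int(1+|U|)g^2d\pi\le K\cE(g)+K\int_Bg^2d\pi .
\end{equation}
This extends to bounded Lipschitz $g$ by cutoffs. Subtracting the mean of $g$ on $B$ and using the PI on a ball shows that $\CP(\pi)<\infty$.

Let $q=g^2e^{-U}$ be a probability density, and put $\varphi=qe^{-U}$. Jensen's inequality and the Sobolev inequality $\norm\varphi_{D/(D-1)}\le\norm{\nabla\varphi}_1$ give
\[
\int q\log q\le D\int qU+D\log\norm{\nabla\varphi}_1 .
\]
The function $e^{-U}(1+\norm{\nabla U})$ is bounded, so $\norm{\nabla\varphi}_1\le K(1+\sqrt{\cE(g)})$. Since $\Ent_\pi(g^2)=\int q\log q+\int qU$, \eqref{eq:hardy} gives $\Ent_\pi(g^2)\le K\cE(g)+K$. A defective LSI together with a PI implies an LSI \cite[Proposition~5.1.3]{BGL}.
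\end{proof}

\end{document}
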